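# Computational Rationalization without Duality: A Short Proof of the Inverse Equilibrium Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer who does not know what the players of a game value can still require that a prediction of their behavior have no more regret than their demonstrations, under every linear utility function. Waugh, Ziebart and Bagnell showed that these infinitely many requirements describe a polytope, the inverse correlated equilibria. Their proof invokes strong duality for linear programming.

In this note, we prove the theorem from first principles with one short induction. We merge two deviations by making their regrets tie, and then move weight from one to the other. The argument uses no duality, separation theorem, compactness, limit or small parameter.

## 1. Introduction

Learning strategic behavior from examples requires a standard of quality that does not depend on the agents' unknown motives. In single-agent problems, matching the expected features of the demonstrations provides one (Abbeel & Ng, 2004). For games, Waugh et al. (2011) compare regrets instead. Their main theorem says that a prediction never has more regret than the demonstrations exactly when each of its regret vectors is an average of demonstrated regret vectors. This equivalence supplies the constraints of their maximum entropy estimator.

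The original proof passes through two lemmas and a pair of linear programs, and leaves the essential step to strong duality. A longer version of that work deduces the theorem from a more general one about restricted sets of utilities (Waugh et al., 2013). The underlying fact is the theorem of Gordan (1873), so a self-contained proof must supply that fact as well.

Two kinds of short argument for it are familiar. Analytic proofs find a nearest point of a convex set (von Neumann & Morgenstern, 1944) or run a perceptron-like iteration (Blackwell, 1956; Novikoff, 1962), and rely on compactness. Algebraic proofs remove one constraint at a time, by deleting it or projecting it away (Stiemke, 1915; Gale, 1960; Bartl, 2012). They establish a statement about cones, which is then converted into the required statement about averages.

Our proof borrows its delete-or-project structure from the second group. The change is to project along the **difference** of two vectors. The hypothesis passes to the smaller problem at once. The error left by the projection is then cancelled by moving weight between the two vectors, so the weights sum to one throughout.

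We first fix notation and state the theorem, and then compare the argument with its predecessors.

## 2. Background on Games and Regret

**Definition 1.** A **linearly parameterized game** has finitely many players $i$, each with a finite action set $A_i$. Each **outcome** $a\in\mathcal A=\prod_i A_i$ gives player $i$ a **feature vector** $\theta^i_a\in\mathbb R^K$. Under **utility weights** $w\in\mathbb R^K$, that player's utility is $w\cdot\theta^i_a$.

We write $\Delta_X$ for the probability distributions on a finite set $X$. A **behavior** is a distribution $\sigma\in\Delta_{\mathcal A}$. A **modification function**, or deviation, for player $i$ is a map $f:A_i\to A_i$. Its **regret vector** is

$$
r_f(\sigma)=\sum_{a\in\mathcal A}\sigma_a\left(\theta^i_{f(a_i),a_{-i}}-\theta^i_a\right),
$$

where $a_{-i}$ lists the other players' actions. This is the vector written $\sigma^{\mathrm T}R_i^{f_i}$ by Waugh et al. (2011).

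Fix any non-empty class $\Phi$ of modification functions, possibly belonging to different players. The class is necessarily finite. Examples are the **internal** class, whose members replace one action by another, and the **swap** class of all modification functions. The **regret** of $\sigma$ under $w$ is

$$
R^\Phi(\sigma,w)=\max_{f\in\Phi}\;w\cdot r_f(\sigma).
$$

## 3. Rational Prediction in Matrix Games

Let $\tilde\sigma$ be the demonstrated behavior and $\hat\sigma$ a prediction. Both are arbitrary elements of $\Delta_{\mathcal A}$. The next two definitions are those of Waugh et al. (2011).

### 3.1 Strong Rationality

Because the true weights are hidden, the prediction is tested against all of them.

**Definition 2.** The prediction $\hat\sigma$ is **strongly rational** if

$$
R^\Phi(\hat\sigma,w)\le R^\Phi(\tilde\sigma,w)\qquad\text{for all }w\in\mathbb R^K. \tag{1}
$$

### 3.2 The Inverse Equilibrium Theorem

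The weights can be eliminated from (1) in favor of finitely many linear constraints.

**Definition 3 (ICE Polytope).** The prediction $\hat\sigma$ lies in the **inverse correlated equilibrium polytope** if for every $f\in\Phi$ there is an $\eta^f\in\Delta_\Phi$ with

$$
r_f(\hat\sigma)=\sum_{g\in\Phi}\eta^f_g\,r_g(\tilde\sigma). \tag{2}
$$

**Theorem 1** (Waugh et al., 2011, Theorem 1). *A prediction is strongly rational if and only if it lies in the ICE polytope.*

The Appendix contains the complete proof. Its idea is to consider only those utilities under which two chosen deviations have equal demonstrated regret. The two then act as one, and induction yields weights satisfying (2) that sum to one, with at most one negative weight. If no weight is negative, we are finished. A deviation with negative weight was never needed to bound the regret of $f$, so we discard it and use induction again.

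Only arithmetic and comparisons occur, so the proof holds word for word over any ordered field. For instance, if the features and both behaviors are rational, it suffices to test rational $w$, and each $\eta^f$ can be taken rational.

## 4. Comparison with Earlier Proofs

The proper baselines are proofs of Gordan's theorem, which is Lemma 1 below, because Theorem 1 contains it. To see this, take a finite set $V\subset\mathbb R^K$ and a point $v_0\in V$. Give player 2 the actions $L,R$ and zero features. Give player 1 the actions $V\cup\{*\}$, with features $x$ at $(x,L)$, $0$ at $(x,R)$, and $v_0$ whenever $*$ is played. Let $\tilde\sigma$ and $\hat\sigma$ be the point masses at $(*,L)$ and $(*,R)$. For the internal class, their sets of regret vectors are $V-v_0$ and $\{0,-v_0\}$. Thus (1) is the hypothesis of Lemma 1 and (2) is its conclusion.

Table 1 lists the steps of earlier routes to Theorem 1 that our proof removes.

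*Table 1. Steps avoided by the present proof.*

| Route | Steps avoided |
|---|---|
| Waugh et al. (2011) | Forming a linear program and its dual; the strong duality theorem |
| Nearest point | Existence of a minimizer; a quadratic estimate for a small step |
| Perceptron iteration | A growth estimate; a limit; closedness of the convex hull |
| Stiemke (1915), as presented by von Stengel (2023, §5) | Duality of row space and null space; an $\varepsilon$-perturbation; the passage to Gordan's theorem |
| Gale (1960), Bartl (2012) | Building the projection from an auxiliary witness vector; lifting to Farkas' lemma in dimension $K+1$ |

The last two rows are the closest earlier work. Discarding a redundant vector corresponds to the first case of Stiemke's induction. Solving a projected problem and then settling the sign of one remaining coefficient is also the plan of Bartl's. Our contribution is the projection along a difference, together with the transfer of weight. We have not seen this variant elsewhere, although the literature on theorems of the alternative is too large to rule it out.

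Once compactness is granted, the nearest-point proof takes no more space than ours. The gain over that proof is in prerequisites: ours has comparable length and no existence theorem behind it.

## 5. Conclusion

We proved the equivalence of strong rationality and the ICE constraints for every finite game and every non-empty modification class. The duality theorem in the original proof is replaced by an induction whose step consists of one projection, one transfer of weight and one sign check.

## Appendix

### Strong Rationality and the ICE Polytope

**Lemma 1** (Gordan). *Let $V\subset\mathbb R^K$ be finite and non-empty. If no $w\in\mathbb R^K$ has $w\cdot x<0$ for all $x\in V$, then $0$ is a convex combination of $V$.*

*Proof of Lemma 1.* We use induction on $|V|$. If $V=\{v\}$, taking $w=-v$ shows that $v=0$.

Otherwise, choose distinct $u,v\in V$, put $d=u-v$, and let

$$
Px=x-\frac{d\cdot x}{d\cdot d}\,d .
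$$

The set $PV$ is smaller than $V$ because $Pu=Pv$. It satisfies the hypothesis because $w\cdot Px=Pw\cdot x$. By induction, $P$ sends some convex combination of $V$ to $0$. That is,

$$
\sum_{x\in V}\lambda_x\,x=c\,(u-v)\qquad\text{for some }\lambda\in\Delta_V,\ c\in\mathbb R .
$$

Exchanging the names $u$ and $v$ if necessary, assume $c\ge0$. Moving weight $c$ from $u$ to $v$ turns $\lambda$ into weights $\eta$ with

$$
\sum_{x\in V}\eta_x\,x=0,\qquad \sum_{x\in V}\eta_x=1,\qquad \eta_x\ge0\ \text{ for }x\ne u .
$$

If $\eta_u\ge0$, we are done. If not, then $|\eta_u|\,u=\sum_{x\ne u}\eta_x x$, where the coefficients on the right are non-negative and not all zero. Any $w$ that is negative on $V\setminus\{u\}$ would therefore be negative on $u$ as well. So $V\setminus\{u\}$ satisfies the hypothesis, and induction completes the proof. ∎

*Proof of Theorem 1.* Suppose (2) holds. An average is at most the maximum, so for every $f$ and $w$,

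$$
w\cdot r_f(\hat\sigma)=\sum_{g\in\Phi}\eta^f_g\;w\cdot r_g(\tilde\sigma)\le R^\Phi(\tilde\sigma,w).
$$

Maximizing over $f$ gives (1).

Conversely, suppose (1) holds. Fix $f\in\Phi$ and let $V=\{r_g(\tilde\sigma)-r_f(\hat\sigma):g\in\Phi\}$. For every $w$,

$$
\max_{x\in V}\,w\cdot x=R^\Phi(\tilde\sigma,w)-w\cdot r_f(\hat\sigma)\ge R^\Phi(\tilde\sigma,w)-R^\Phi(\hat\sigma,w)\ge0 .
$$

Apply Lemma 1, and assign the weight of each $x\in V$ to one $g$ that produces it. This gives $\eta^f\in\Delta_\Phi$ with $\sum_g\eta^f_g\,\big(r_g(\tilde\sigma)-r_f(\hat\sigma)\big)=0$, which is (2). ∎
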